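# Revisiting Increasingly Weighted Averaging on a Fixed Problem: Which Convergence Rates Can Occur?

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the iterates of stochastic gradient descent (SGD) with weights $t^\alpha$ is usually motivated by the expectation that a larger $\alpha$ optimizes faster. We ask how the convergence exponent of the average can depend on $\alpha$ when the convex problem and the trajectory are held fixed. We give necessary and sufficient conditions in two settings.

For general convex problems with step sizes $\eta_1/\sqrt t$, the exponent, capped at $1$, is non-increasing in $\alpha$. Every non-increasing function with values in $[1/2,1]$ occurs, even when the objective values strictly decrease.

For smooth convex problems with interpolation, we determine exactly which exponents are compatible with a given exponent $r$ of the unaveraged iterates, jointly for any finite set of values of $\alpha$. Averaging can lower the exponent precisely when $r>\alpha+1$, and can raise it precisely when $2\alpha+3\le r<\infty$. In particular, the averages of gradient descent on a smooth convex function in the plane can be exactly optimal from some time on, although no iterate is optimal.

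## 1 Introduction

Many learning tasks take the form
$$F_*=\min_{x\in\Omega}F(x),\qquad F(x)=E_z[f(x;z)],$$
where $\Omega\subseteq\mathbb R^d$ is closed and convex and each loss $f(\cdot;z)$ is convex. SGD draws independent examples $z_t$ and updates
$$x_{t+1}=\Pi_\Omega[x_t-\eta_t\nabla f(x_t;z_t)].\tag{1}$$
If $z$ is uniform on a training set, then $F-F_*$ is the optimization error. If $z$ follows the data distribution, it is the excess testing error of one-pass SGD. Our results apply to both.

Guo, Yan and Yang (2020) studied polynomially increased weighted averaging (PIWA), which returns
$$\bar x_T^\alpha=\frac1{W_T}\sum_{t=1}^Tt^\alpha x_t,\qquad W_T=\sum_{t=1}^Tt^\alpha,\qquad\alpha\ge0.\tag{2}$$
They describe a trade-off in which increasing $\alpha$ helps optimization and harms stability. Their argument for the first effect starts from Jensen's inequality,
$$F(\bar x_T^\alpha)\le H_T(\alpha):=\frac1{W_T}\sum_{t=1}^Tt^\alpha F(x_t).\tag{3}$$
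They prove that $H_T$ is non-increasing in $\alpha$ whenever $F(x_t)$ is non-increasing in $t$. This compares different values of $\alpha$ on the same run, but only through an upper bound. It leads to the following question.

> On one fixed convex problem, how can the true convergence rate of $\bar x_T^\alpha$ depend on $\alpha$?

Worst-case bounds do not answer this question, because the hard problem may change with $\alpha$ and $T$. In the general convex case, we show that the dependence is opposite to that of $H_T$ throughout the range of rates from $T^{-1/2}$ to $T^{-1}$, and is otherwise unrestricted. In the smooth case with interpolation, which includes gradient descent, we prove a converse to (3) that ties the averages to the iterates. We then show that the resulting constraints on the exponents are the only ones.

## 2 Related work

Non-uniform averages were introduced to obtain optimal worst-case rates for strongly convex problems (Rakhlin et al., 2012; Lacoste-Julien et al., 2012; Shamir and Zhang, 2013). For non-smooth problems, Harvey et al. (2019) and Zamani and Glineur (2023) determined the worst-case error of the last iterate, and Zhu et al. (2026) studied the worst case of the best point in the convex hull of the iterates. These works concern suprema over problem classes.

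The closest comparison for smooth problems is due to Luner and Grimmer (2024). For gradient descent with several standard step sizes, they show that every nontrivial average has a strictly larger worst-case error than the last iterate. We determine when this comparison survives on an individual problem, at the level of exponents, and when it can be reversed.

Problem-dependent results are available under quadratic structure. They include asymptotic normality of averages (Polyak and Juditsky, 1992; Wei et al., 2023), saturation of uniform averaging in least squares (Mücke et al., 2019), and exact asymptotics of averaged gradient descent on quadratics (Bach, 2025). We know of no earlier classification for general convex functions.

Several of our tools come from earlier work:

- Lemma 1 applies the classical comparison of weighted means (Hardy, 1949, Chapter III) to convex losses.
- Lemma 2 uses the moving reference point of Zamani and Glineur (2023). We use it to bound the error of an average from below.
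- Steering the subgradient method with a maximum of affine functions follows Harvey et al. (2019).
- Lemma 4 adapts the smooth interpolation of Taylor et al. (2017).
- Our planar example relies on a trajectory that turns around. Daniilidis et al. (2010) showed that convex gradient trajectories in the plane can even spiral.

## 3 Preliminaries

We write $\nabla f$ for a subgradient, $s_+=\max\{s,0\}$, and $A=\alpha+1$, so that $T^A/A\le W_T\le T^A$. The initial point $x_1\in\Omega$ is deterministic. A problem is *noiseless* if $f(\cdot;z)=F$ for all $z$. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on the problem and on $\alpha$, but not on time.

A function is $L$-smooth if its gradient is $L$-Lipschitz. A convex $L$-smooth function on $\mathbb R^d$ satisfies
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{4}$$
It also satisfies $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$.

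**Definition 1.** The *exponent* of a nonnegative sequence is
$$\operatorname{rate}(a_T)=\sup\{s:a_T=O(T^{-s})\},$$
which may be infinite. With $e_t=E[F(x_t)]-F_*$ and $\bar e_T^\alpha=E[F(\bar x_T^\alpha)]-F_*$, define
$$\rho(\alpha)=\operatorname{rate}(\bar e_T^\alpha),\qquad r=\operatorname{rate}\Big(\frac1T\sum_{t=T}^{2T-1}e_t\Big).$$

Thus $r$ describes a typical late iterate. If $e_t$ is non-increasing, as for gradient descent with a step size below $2/L$, then $r$ equals the last-iterate exponent $\operatorname{rate}(e_T)$.

## 4 Main Theoretical Results

We study (1)–(2) with step sizes that do not depend on $\alpha$, so all averages come from the same trajectory. All proofs are in the appendix. The first comparison holds for any sequence in $\Omega$ and uses only the convexity of $F$.

**Lemma 1.** *If $0\le\beta<\alpha$, then*
$$\bar e_T^\beta\le(\beta+1)\Big[\bar e_T^\alpha+\frac{\alpha-\beta}{T^{\beta+1}}\sum_{t<T}t^\beta\bar e_t^\alpha\Big].$$
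*Consequently, $\rho(\beta)\ge\min\{\rho(\alpha),\beta+1\}$.*

### 4.1 General Convex Case

We begin with the setting of the convex optimization bound of Guo et al. (2020).

**Assumption 1.**
(i) Each $f(\cdot;z)$ is convex.
(ii) $E\|\nabla f(x;z)\|^2\le G^2$ on $\Omega$.
(iii) $\Omega$ has diameter at most $D$.
(iv) $\eta_t=\eta_1/\sqrt t$.

**Theorem 1.**

*(a) Under Assumption 1, the function $\alpha\mapsto\min\{\rho(\alpha),1\}$ is non-increasing and takes values in $[1/2,1]$.*

*(b) Let $\eta_1>0$, and let $R:[0,\infty)\to[1/2,1]$ be any non-increasing function. There is a noiseless problem in $\mathbb R^3$ satisfying Assumption 1 such that*
$$F(\bar x_T^\alpha)-F_*=T^{-R(\alpha)+o(1)}\qquad\text{for every }\alpha\ge0.$$
*Moreover, $F$ is differentiable at every iterate and $F(x_t)$ is strictly decreasing.*

**Remark.** Take $R$ strictly decreasing. The monotonicity lemma of Guo et al. applies, so $H_T(\alpha)$ is non-increasing in $\alpha$ for every $T$. Nevertheless, every increase of $\alpha$ makes the true error larger by a power of $T$. Part (a) says that an increase of $\alpha$ can never improve an exponent below $1$.

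### 4.2 Smooth Convex Case with Interpolation

**Assumption 2.**
(i) $\Omega=\mathbb R^d$, and each $f(\cdot;z)$ is convex and $L$-smooth.
(ii) Some $x_*$ minimizes every $f(\cdot;z)$.
(iii) $\eta_t=\eta\in(0,2/L)$.

This covers gradient descent on every smooth convex function that has a minimizer.

#### 4.2.1 Necessary Conditions

Here Jensen's inequality has a converse, valid for arbitrary weights.

**Lemma 2.** *Suppose Assumption 2 holds. Let $w_t>0$ be deterministic weights, $W_t=\sum_{s\le t}w_s$, and $\bar x_t=W_t^{-1}\sum_{s\le t}w_sx_s$. For every $T$,*
$$\Big(1-\frac{\eta L}2\Big)^2\sum_{t=1}^TW_t^2e_t\le\sum_{t=1}^TW_t^2\big(E[F(\bar x_t)]-F_*\big).$$

**Remark.** If $\sum_tW_t^2e_t=\infty$, the error of the average cannot be $o(e_t)$. This applies to any such weights, including exponential moving averages. For PIWA we have $W_t^2\asymp t^{2\alpha+2}$, which produces the threshold $2\alpha+3$ below.

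Define
$$I_\alpha(r)=\begin{cases}\{r\},&1\le r\le\alpha+1,\\[3pt]\Big[\dfrac{(\alpha+1)(r+1)}{\alpha+2},\ r\Big],&\alpha+1<r<2\alpha+3,\\[8pt][2\alpha+2,\ \infty],&2\alpha+3\le r\le\infty.\end{cases}$$

**Theorem 2.** *Under Assumption 2, $r\ge1$ and $\rho(\alpha)\in I_\alpha(r)$ for every $\alpha\ge0$.*

#### 4.2.2 Attainable Rates

At $r=2\alpha+3$, the upper endpoint of $I_\alpha(r)$ jumps to infinity. This jump already occurs in the plane.

**Theorem 3.** *Let $0<\eta<2/L$, $\alpha_0\ge0$, and $r\in[2\alpha_0+3,\infty]$. There are a convex $L$-smooth function on $\mathbb R^2$ and an initial point for which gradient descent has the following properties.*

*(i) No iterate is a minimizer, and the last iterate has exponent $r$.*

*(ii) For each $\alpha\in[0,\alpha_0]$, the average $\bar x_T^\alpha$ is an exact minimizer for all sufficiently large $T$.*

More generally, every value allowed by Theorem 2 occurs, and different values of $\alpha$ impose no further restrictions on one another.

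**Theorem 4.** *Let $0<\eta<2/L$ and $r\in[1,\infty]$. Choose distinct $\alpha_1,\dots,\alpha_m\ge0$ and any $\rho_i\in I_{\alpha_i}(r)$. There is a noiseless problem in $\mathbb R^5$ satisfying Assumption 2 whose last iterate has exponent $r$ and for which $\rho(\alpha_i)=\rho_i$ for all $i$.*

**Remark.** For finite $r$, PIWA is guaranteed to match the exponent of the iterates if and only if $\alpha\ge r-1$. For quadratics, $\sqrt{F(x)-F_*}$ is a seminorm of $x-x_*$, so Minkowski's inequality gives $\rho(\alpha)\ge\min\{r,2\alpha+2\}$. Thus $\alpha\ge r/2-1$ suffices for quadratics, while general convex functions need twice this value of $\alpha+1$.

## 5 Examples

We illustrate the theorems on uniform averaging and the grid of values used by Guo et al. The entries are exact exponents. The first row is realized by a single problem, obtained from Theorem 1 with $R(\alpha)=(\alpha+2)/(2\alpha+2)$. The other rows list all possibilities under Assumption 2.

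| | $\alpha=0$ | $\alpha=1$ | $\alpha=5$ | $\alpha=10$ | $\alpha=20$ |
|---|---|---|---|---|---|
| General convex example | $1$ | $3/4$ | $7/12$ | $6/11$ | $11/21$ |
| Smooth, $r=2$ | $[3/2,2]$ | $2$ | $2$ | $2$ | $2$ |
| Smooth, $r=12$ | $[2,\infty]$ | $[4,\infty]$ | $[78/7,12]$ | $[143/12,12]$ | $12$ |
| Smooth, $r\ge43$ | $[2,\infty]$ | $[4,\infty]$ | $[12,\infty]$ | $[22,\infty]$ | $[42,\infty]$ |

In the last row, every ranking of the five averages occurs on some problem.

## 6 Conclusion

We have characterized how the exponent of PIWA can depend on $\alpha$ on a fixed problem, up to exponent $1$ for general convex losses and without a cap for smooth losses with interpolation. In neither setting does the monotonicity of the Jensen bound imply that larger weight exponents converge faster. These results are consistent with the upper bounds of Guo et al., and with gains from larger $\alpha$ at a finite horizon. We leave open the classification of exponents above $1$ under Assumption 1, and the question of which profiles occur for smooth losses with persistent noise.

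## Appendix A. Proof of Lemma 1

Write $W_t^\alpha$ for the normalizer in (2), and put $\lambda_t=t^{\beta-\alpha}$. Summation by parts gives
$$W_T^\beta\bar x_T^\beta=\sum_{t<T}(\lambda_t-\lambda_{t+1})W_t^\alpha\bar x_t^\alpha+\lambda_TW_T^\alpha\bar x_T^\alpha.$$
The coefficients are nonnegative. Applying the identity to a constant sequence shows that they sum to $W_T^\beta$. Moreover,
$$(\lambda_t-\lambda_{t+1})W_t^\alpha\le(\alpha-\beta)t^\beta,\qquad\lambda_TW_T^\alpha\le T^{\beta+1}.$$
Jensen's inequality proves the first claim. If $\bar e_t^\alpha=O(t^{-s})$ with $s<\beta+1$, it gives $\bar e_T^\beta=O(T^{-s})$, which proves the second. ∎

## Appendix B. Proof of Theorem 1

Under Assumption 1, Guo et al. (2020, Section 4.1.1) prove
$$\bar e_T^\alpha\le\frac{\alpha+1}{\sqrt T}\Big(\frac{D^2}{2\eta_1}+\eta_1G^2\Big).$$
Together with Lemma 1, this gives (a).

For (b), rescaling $F$ lets us assume $\eta_1=1$. We make one coordinate oscillate while the other two follow a parabola. The averages then follow different parabolas, on which we prescribe the loss separately.

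**Step 1: the trajectory.** Set
$$b_t=1+t^{-1/4},\qquad a_t=b_t/\sqrt t,\qquad m_t=\sum_{j\ge0}(-1)^ja_{t+j}.$$
Both $a_t$ and $a_t-a_{t+1}$ decrease strictly to zero. Hence $m_t>m_{t+1}>0$ and $m_t+m_{t+1}=a_t$, so $t^{-1/2}/2<m_t<2$. Define
$$u_t=\tfrac14t^{-1/4},\qquad v_t=\tfrac14t^{-1/2},\qquad y_t=(u_t,v_t,m_t),$$
$$\Gamma_t=\big(\sqrt t(u_t-u_{t+1}),\ \sqrt t(v_t-v_{t+1}),\ b_t\big).$$
Every coordinate of $y_t$ and $\Gamma_t$ is positive and strictly decreasing. For $\Gamma_t$, this follows from
$$\sqrt t\,\big(t^{-q}-(t+1)^{-q}\big)=q\int_0^1\sqrt t\,(t+s)^{-q-1}\,ds,$$
whose integrand is strictly decreasing in $t\ge1$ when $q>0$.

Put
$$C_t=\tfrac12\sum_{j\ge t}\langle\Gamma_j-\Gamma_{j+1},y_j+y_{j+1}\rangle,\qquad\ell_t(y)=\langle\Gamma_t,y\rangle-C_t,$$
and let $P(u,v,w)=\sup_t\ell_t(u,v,|w|)$. This function is convex and Lipschitz. Letting $t\to\infty$ shows that $P\ge|w|$.

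We have
$$\ell_j(y_t)-\ell_{j+1}(y_t)=\Big\langle\Gamma_j-\Gamma_{j+1},\ y_t-\frac{y_j+y_{j+1}}2\Big\rangle,$$
which is negative for $j<t$ and positive for $j\ge t$. Thus $\ell_t(y_t)>\sup_{j\ne t}\ell_j(y_t)$. It follows that $P$ is affine near
$$x_t=(u_t,v_t,(-1)^tm_t),$$
and that $x_t-t^{-1/2}\nabla P(x_t)=x_{t+1}$. Also,
$$P(x_{t+1})=\ell_{t+1}(y_{t+1})<\ell_{t+1}(y_t)<P(x_t).$$

The set $\Omega=[0,1/4]^2\times[-2,2]$ contains every $x_t$. On $\Omega$, the first two coordinates contribute at most $\frac3{64}t^{-3/4}$ to $\ell_t$, whereas
$$C_t\ge\tfrac12(b_t-b_{2t})(2t)^{-1/2}=\frac{1-2^{-1/4}}{2\sqrt2}\,t^{-3/4}>\tfrac3{64}t^{-3/4}.$$
Hence $0\le P\le2|w|$ on $\Omega$. The partial sums of $(-1)^tm_t$ are bounded by $2$ in absolute value, so summation by parts gives $|\sum_{t\le T}t^\alpha(-1)^tm_t|\le4T^\alpha$. Therefore
$$P(\bar x_T^\alpha)=O(1/T).\tag{5}$$

**Step 2: separating the averages.** Use the coordinates $U=4u$ and $V=4v$. Comparing sums with integrals gives, at $\bar x_T^\alpha$,
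$$U=\frac A{A-1/4}T^{-1/4}\big(1+O(T^{-1/2})\big),\qquad V=\frac A{A-1/2}T^{-1/2}\big(1+O(T^{-1/2})\big).$$
Thus $V=k(\alpha)U^2+O(1/T)$, where
$$k(\alpha)=1+\frac1{16A(A-1/2)}\in(1,9/8]$$
is strictly decreasing in $\alpha$.

Let
$$\omega(U)=\int_0^{U_+}\frac{s\,ds}{1+(\log(1/s))_+}.$$
This function is convex, is at most $U^2/2$, and satisfies $\omega(U)\asymp U^2/\log(1/U)$ as $U\downarrow0$. For $\beta\ge0$, define the convex function
$$\chi_\beta=\big(k(\beta)U^2+\omega(U)-V\big)_+^{2R(\beta)}.$$
At $\bar x_T^\alpha$, the expression in parentheses is $(k(\beta)-k(\alpha))U^2+\omega(U)+O(1/T)$, with a remainder independent of $\beta$. For each fixed $\alpha$, this gives three facts.

1. If $\beta\le\alpha$, then $\chi_\beta(\bar x_T^\alpha)=T^{-R(\beta)+o(1)}$.
2. For each $\varepsilon>0$ and all large $T$, $\chi_\beta(\bar x_T^\alpha)=0$ simultaneously for all $\beta\ge\alpha+\varepsilon$.
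3. Uniformly in $\beta$, $\chi_\beta(\bar x_T^\alpha)\le CT^{-R(\beta)}$.

**Step 3: prescribing all exponents.** Let $\{\beta_j\}_{j\ge1}$ be a countable dense subset of $[0,\infty)$ containing $0$ and every discontinuity of $R$. By fact 2, we can choose $\delta_j\in(0,1/2]$ such that
$$\delta_j\chi_{\beta_j}(\bar x_T^{\beta_i})\le1/T\qquad\text{for all }T\text{ and all }i<j\text{ with }\beta_i<\beta_j.$$
Set $\chi=\sup_j\delta_j\chi_{\beta_j}$, a finite convex function on $\mathbb R^3$. We claim that
$$\chi(\bar x_T^\alpha)=T^{-R(\alpha)+o(1)}\qquad\text{for every }\alpha\ge0.\tag{6}$$

Suppose $\alpha=\beta_i$. The $i$-th term gives the lower bound. Terms with $\beta_j\le\alpha$ are at most $CT^{-R(\alpha)}$. Among the other terms, the finitely many with $j<i$ eventually vanish, and those with $j>i$ are at most $1/T$.

For any other $\alpha$, we have $\alpha>0$ and $R$ is continuous at $\alpha$. Fact 1 with $\beta_j\uparrow\alpha$ gives the lower bound. Facts 2 and 3 give the upper bound $O(T^{-R(\alpha+\varepsilon)})$ for every $\varepsilon>0$. This proves (6).

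Finally, let $F=\max\{P,\chi\}$. It is convex, has bounded subgradients on $\Omega$, and has minimum $F(0)=0$. Since $2R\ge1$,
$$\chi(x_t)\le\tfrac12\cdot\tfrac58t^{-1/2}<m_t\le P(x_t).$$
So $F=P$ near every iterate, and the trajectory is unchanged. Equations (5) and (6) finish the proof. ∎

## Appendix C. Proof of Lemma 2

Subtract constants so that $f(x_*;z)=0$, and let $\theta=1-\eta L/2\in(0,1)$. Fix $x,y,z$, and write $g=\nabla f(x;z)$ and $h=\nabla f(y;z)$. Young's inequality gives
$$\|g-h\|^2\ge(1-\theta)\|g\|^2-(\theta^{-1}-1)\|h\|^2.$$
Using (4) and $\eta L=2(1-\theta)$, we obtain
$$\begin{aligned}\langle g,x-y\rangle-\frac\eta2\|g\|^2&\ge f(x;z)-f(y;z)-\frac{1-\theta}{2L}\|g\|^2-\frac{\theta^{-1}-1}{2L}\|h\|^2\\&\ge\theta f(x;z)-\theta^{-1}f(y;z).\end{aligned}$$
Therefore, for every $y$,
$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\eta\theta f(x_t;z_t)+\frac{2\eta}\theta f(y;z_t).\tag{7}$$
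Taking $y=x_*$ shows that the iterates are uniformly bounded, so all expectations below are finite.

Let $D_t=W_t(x_t-\bar x_t)$. Then $D_1=0$ and $D_{t+1}=W_t(x_{t+1}-\bar x_t)$. Apply (7) with $y=\bar x_t$, which is independent of $z_t$, and multiply by $W_t^2$:
$$E\|D_{t+1}\|^2\le E\|D_t\|^2-2\eta\theta W_t^2e_t+\frac{2\eta}\theta W_t^2E[F(\bar x_t)].$$
Summing over $t\le T$ proves the lemma. ∎

## Appendix D. Proof of Theorem 2

Keep the normalization of Appendix C. Summing (7) with $y=x_*$ gives $\sum_te_t<\infty$, so $r\ge1$.

**Upper endpoint.** Suppose $r<2A+1$ and $\rho(\alpha)>r$. Choose $s$ with $r<s<\min\{\rho(\alpha),2A+1\}$. Lemma 2 gives
$$T^{2A}\sum_{t=T}^{2T-1}e_t\le C\sum_{t<2T}t^{2A-s}\le C'T^{2A+1-s}.$$
This implies $r\ge s$, a contradiction.

**Lower endpoint.** For each $r'<r$,
$$\sum_{2^k\le t<2^{k+1}}e_t\le C2^{k(1-r')}.\tag{8}$$
If $r'<A$, then (3) and (8) give $\bar e_T^\alpha=O(T^{-r'})$. This settles the case $r\le A$.

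Now let $r>A$. Choose $A<r'<\min\{r,2A+1\}$ and set $p=(r'-1)/2\in(0,A)$. By (8), there are deterministic times $s_k\in[2^k,2^{k+1})$ with $e_{s_k}\le C2^{-kr'}$. Applying (7) with $y=x_{s_k}$ gives
$$E\|x_t-x_{s_k}\|^2\le\frac{2\eta}\theta(t-s_k)e_{s_k}\le C2^{-2kp}\qquad(s_k\le t\le s_{k+1}).$$
Hence $x_t$ converges in mean square to a random point $x_\infty$, with
$$\big(E\|x_t-x_\infty\|^2\big)^{1/2}\le Ct^{-p}.$$
Along $s_k$ the convergence is also almost sure, and Fatou's lemma gives $F(x_\infty)=0$ almost surely.

For $1\le s\le T$, let $y$ be the average obtained from $\bar x_T^\alpha$ by replacing $x_1,\dots,x_s$ with $x_\infty$. By Jensen's inequality and (8),
$$E[F(y)]\le CT^{-A}s^{A-r'}.$$
By Minkowski's inequality,
$$E\|\bar x_T^\alpha-y\|^2\le CT^{-2A}\Big(\sum_{t\le s}t^{A-1-p}\Big)^2\le C'T^{-2A}s^{2A+1-r'}.$$
Smoothness and $\|\nabla F\|^2\le2LF$ imply $F(x)\le2F(y)+L\|x-y\|^2$. Choosing $s=\lfloor T^{A/(A+1)}\rfloor$ therefore gives
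$$\bar e_T^\alpha=O\big(T^{-A(r'+1)/(A+1)}\big).$$
Let $r'\uparrow\min\{r,2A+1\}$ to obtain both remaining lower endpoints. ∎

## Appendix E. Proof of Theorem 3

In this appendix and the next, rescale the objective so that $\eta=1$. Decreasing $L$ only strengthens the claims, so assume $L\le1$.

**Lemma 3.** *Let $g_t>0$ be summable, with $(1-L/4)g_t\le g_{t+1}\le g_t$, and put $v_t=\sum_{j\ge t}g_j$. There is a convex $(L/4)$-smooth function $\phi$ on $\mathbb R$ that vanishes on $(-\infty,0]$, satisfies $0\le\phi'\le g_1$, and has $(v_t)$ as a gradient descent trajectory. Moreover,*
$$\tfrac12\sum_{j\ge t}g_j^2\le\phi(v_t)\le\sum_{j\ge t}g_j^2.$$

*Proof.* Set $\phi'(v_t)=g_t$ and interpolate linearly. Extend $\phi'$ by $0$ on $(-\infty,0]$ and by $g_1$ on $[v_1,\infty)$. Its slopes $(g_t-g_{t+1})/g_t$ lie in $[0,L/4]$. Integrating from $0$ gives $\phi(v_t)=\sum_{j\ge t}g_j(g_j+g_{j+1})/2$. ∎

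For any $r\in[1,\infty]$, put $p=(r-1)/2$ and apply Lemma 3 to
$$g_t=\begin{cases}(t+t_0)^{-p-1}\log^{-2}(t+t_0),&r<\infty,\\\exp(-\sqrt{t+t_0}),&r=\infty.\end{cases}$$
Choose $t_0$ large enough that the lemma applies and $g_1\le1/2$. Then $\phi(v_t)$ has exponent $r$. For $1<r<\infty$,
$$v_t\asymp t^{-p}\log^{-2}t,\qquad\phi(v_t)\asymp t^{-r}\log^{-4}t,\qquad\phi(a)=a^{r/p+o(1)}\quad(a\downarrow0).\tag{9}$$
For every $r\in(1,\infty]$, the series $\sum_tt^\alpha v_t$ converges exactly when $A\le p$.

Let $h(0)=0$ and $h'(s)=\min\{Ls_+/48,1\}$. With $\nu=v_1+1$, define
$$\Psi(u,v)=\phi(v)+h(u+v-\nu)+2h(2u-v-\nu).$$
This function is convex and nonnegative, and its smoothness constant is at most $L/4+12L/48=L/2$. Both terms involving $h$ vanish near the segment $\{0\}\times[0,v_1]$. Hence $(0,v_t)$ is a gradient descent trajectory of $\Psi$.

We extend this trajectory backward. Put $y_0=(0,v_1)$, and let $y_{j+1}$ solve
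$$y_{j+1}=y_j+\nabla\Psi(y_{j+1}).$$
A solution exists because $\nabla\Psi$ is a contraction. Let $a,b,b'$ denote the values of $\phi'(v)$, $h'(u+v-\nu)$ and $h'(2u-v-\nu)$ at $y_{j+1}$. The increments from $y_j$ to $y_{j+1}$ are
$$\Delta(u+v)=a+2b+2b',\qquad\Delta(2u-v)=-a+b+10b',\qquad\Delta v=a+b-2b'.$$

The gradient step is nonexpansive, so step lengths cannot decrease backward in time. Consequently,
$$g_1\le\|\nabla\Psi(y_{j+1})\|\le3(a+2b+2b').$$
Thus $u+v\to\infty$, and eventually $b=1$. From then on $\Delta(2u-v)\ge1/2$, so eventually $b'=1$ too. After that, $\Delta v\le-1/2$. Writing $v(y)$ for the $v$-coordinate of $y$, we conclude that $v(y_j)\le C-j/2$.

Start gradient descent at $x_1=y_N$. Then $x_{N+j}=(0,v_j)$ for $j\ge1$, which proves (i).

The hypothesis of the theorem says $\alpha_0+1\le p$. For $\alpha\le\alpha_0$,
$$\sum_{t\ge1}t^\alpha v(x_t)\le CN^{\alpha+1}-\frac12\sum_{t\le N}t^\alpha(N+1-t)+(N+1)^\alpha\sum_{j\ge1}j^{\alpha_0}v_j.$$
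The last series converges. The middle sum is at least $cN^{\alpha+2}$, where $c>0$ depends only on $\alpha_0$. For large $N$, therefore,
$$\sum_{t\ge1}t^\alpha v(x_t)<0\qquad(0\le\alpha\le\alpha_0).\tag{10}$$
The averages converge to the origin and eventually have a negative $v$-coordinate. All three terms of $\Psi$ then vanish, which proves (ii). ∎

## Appendix F. Proof of Theorem 4

We first construct a trajectory, and then change the objective away from it using the following lemma.

**Lemma 4.** *Let $F_0$ be convex and $(L/2)$-smooth with minimum $F_0(0)=0$, and let $(x_t)$ be a gradient descent trajectory of $F_0$. Write $\nabla_t=\nabla F_0(x_t)$, $\hat x_t=x_t-\nabla_t/L$, and*
$$\ell_t(x)=F_0(x_t)+\langle\nabla_t,x-x_t\rangle+\frac{\|\nabla_t\|^2}{2L},\qquad P=\max\{0,\sup_t\ell_t\}.$$
*Suppose $\chi$ is finite and convex, $\chi(0)=0$, and $\chi(\hat x_t)\le F_0(x_t)/2$ for all $t$. Then*
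$$F(x)=\min_y\Big\{\max\{P(y),\chi(y)\}+\frac L2\|x-y\|^2\Big\}\tag{11}$$
*is convex and $L$-smooth, has minimum $0$, and has the same value and gradient as $F_0$ at every $x_t$.*

*Proof.* By (4) with constant $L/2$,
$$\ell_t(0)\le-\|\nabla_t\|^2/(2L).\tag{12}$$
Since the gradients $\nabla_t$ are bounded, $P$ is finite and $P(0)=0$. By (4) with constant $L$, for all $s,t$,
$$\ell_s(\hat x_t)\le F_0(x_t)-\frac{\|\nabla_t\|^2}{2L}=\ell_t(\hat x_t).$$
The right side is at least $F_0(x_t)/2$, because $\|\nabla_t\|^2\le LF_0(x_t)$. Thus $\ell_t$ supports $\max\{P,\chi\}$ at $\hat x_t$, and $\hat x_t$ attains the minimum in (11) for $x=x_t$. The Moreau envelope (11) is convex and $L$-smooth, with gradient $L(x-y)$ when $y$ is the minimizer. All claims follow. ∎

If $r=1$, use the function $\phi$ of Appendix E, extended to be constant in four further coordinates. Theorem 2 forces every exponent to equal $1$.

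Assume now that $r>1$. Put $p=(r-1)/2$ and $A_i=\alpha_i+1$. Call $i$ *small* if $A_i\le p$, and *large* otherwise. The upper endpoint of $I_{\alpha_i}(r)$ is $\rho_i^+=\infty$ for small $i$ and $\rho_i^+=r$ for large $i$.

**Step 1: the trajectory.** Use $\Psi$, $g_t$ and $v_t$ from Appendix E. Choose $N$ so that (10) holds at every small $\alpha_i$, taking $N=0$ if there are none. We add three coordinates $\zeta=(\zeta^0,\zeta^1,\zeta^2)$.

For $r<\infty$, choose integers $s_k$ growing so quickly that, with $\sigma_k=s_k^{-p-1}\log^{-3}s_k$,
$$s_{k+1}\ge2s_k,\qquad\sum_{l>k}\sigma_ls_l\le e^{-s_k}.$$
This is possible because $p>0$. For $r=\infty$, use only $k=1$, with $\sigma_1=1$. In both cases $s_1$ is taken sufficiently large in terms of $L$, $r$ and the $\alpha_i$.

Let $\lambda=1-L/4$. For $n=0,1,2$, apply Lemma 3 to
$$\gamma_t^n=\sum_k\sigma_k\lambda^{(t-2^ns_k)_+}.$$
We obtain functions $\psi_n$ with trajectories
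$$\zeta_t^n=\sum_k\sigma_kB_{2^ns_k}(t),\qquad B_s(t)=(s-t)_++\frac{\lambda^{(t-s)_+}}{1-\lambda}.\tag{13}$$
Set $F_0=\Psi(u,v)+\sum_n\psi_n(\zeta^n)$, and let $x_t\in\mathbb R^5$ be the combined trajectory. The function $F_0$ is $(L/2)$-smooth, and $F_0(x_t)>0$ for all $t$.

For finite $r$, splitting the sum according to whether $8s_k\ge t$ gives $\|\gamma_t\|=O(t^{-p-1}\log^{-3}t)$. For $r=\infty$, we have $\|\gamma_t\|=O(\lambda^t)$. In both cases,
$$\|\gamma_t\|=o(g_{t-N}),\qquad\|\zeta_t\|=o(v(x_t)),\qquad F_0(x_t)\asymp\phi(v_{t-N}).\tag{14}$$
The last iterate therefore has exponent $r$. The averages have the following properties.

- For small $j$, $W_T\bar x_T^{\alpha_j}$ converges to a vector $d_j$ with $v(d_j)<0$.
- For large $j$, $\|\bar x_T^{\alpha_j}\|=O(T^{-p})$. Its $v$-coordinate is eventually positive, and its $\zeta$-part is $o(v(\bar x_T^{\alpha_j}))$. The last two statements follow from (14) and $\sum_tt^{\alpha_j}v(x_t)=+\infty$.

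**Step 2: the function $P$ is small at every average.** Let $P$ be as in Lemma 4. We claim that for each $\varepsilon>0$,
$$P(u,v,\zeta)\le2\phi(v+\varepsilon\|\zeta\|)\qquad\text{near the origin}.\tag{15}$$

For large $t$, we have $\nabla_t=(0,g,\gamma_t)$ with $g=g_{t-N}$ and $\|\gamma_t\|\le\varepsilon g$. The argument for (12), applied to each $\psi_n$, shows that the last three coordinates contribute at most $\langle\gamma_t,\zeta\rangle$ to $\ell_t$. With $a=v+\varepsilon\|\zeta\|$, (4) then gives
$$\begin{aligned}\ell_t(u,v,\zeta)&\le\phi(v_{t-N})+g(a-v_{t-N})+\frac{g^2}{2L}\\&\le\phi(a)-\frac{(g-\phi'(a))^2}L+\frac{g^2}{2L}\le\phi(a)+\frac{\phi'(a)^2}L\le2\phi(a).\end{aligned}$$
The finitely many remaining $\ell_t$ are negative near the origin by (12). This proves (15).

For small $j$, choose $\varepsilon$ with $v(d_j)+\varepsilon\|d_j\|<0$. Then $P(\bar x_T^{\alpha_j})$ eventually vanishes. For large $j$, (9) and (15) give $P(\bar x_T^{\alpha_j})\le T^{-r+o(1)}$. Thus
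$$\operatorname{rate}\big(P(\bar x_T^{\alpha_j})\big)\ge\rho_j^+\qquad\text{for every }j.\tag{16}$$

**Step 3: a linear functional that selects one average.** Choose a quadratic polynomial $Q_i(X)=c_0+c_1X+c_2X^2$ that is positive at $2^{A_i+1}$ and negative at $2^{A_j+1}$ for all $j\ne i$. Normalize its coefficient vector to length one, and put $\xi_i=\sum_nc_n\zeta^n$.

Uniformly over $s\le T\le\infty$,
$$\sum_{t\le T}t^\alpha B_s(t)=\frac{s^{A+1}}{A(A+1)}+O(s^A).$$
For $4s_k\le T\le\infty$, the $k$-th summand in (13) therefore contributes
$$M_k=\sigma_ks_k^{A_j+1}\Big(\frac{Q_i(2^{A_j+1})}{A_j(A_j+1)}+O(1/s_k)\Big)$$
to $\sum_{t\le T}t^{\alpha_j}\xi_i(x_t)$. Since $s_1$ is large,
$$M_k<0\quad\text{if }j\ne i,\qquad 0<M_k\asymp\sigma_ks_k^{A_i+1}\quad\text{if }j=i.\tag{17}$$
In particular, for small $j$, $\xi_i(d_j)$ is positive when $j=i$ and negative otherwise.

The summands with $l>k$ contribute at most $Ce^{-s_k}\le\sigma_k/2$ to $\|\zeta_t\|$, for every $t$. Hence, for $T\ge4s_k$,
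$$\Big|\xi_i(\bar x_T^{\alpha_j})-\frac{M_1+\dots+M_k}{W_T}\Big|\le\frac{\sigma_k}2.\tag{18}$$

**Step 4: lowering one exponent at a time.** For every $i$ with $\rho_i<\rho_i^+$, we construct a finite convex function $\chi_i\ge0$ with $\chi_i(0)=0$ and the following properties.

- **(P1)** $\chi_i(\hat x_t)=O(F_0(x_t))$.
- **(P2)** The exponent of $\chi_i(\bar x_T^{\alpha_j})$ is at least $\rho_j^+$ for $j\ne i$, and at least $\rho_i$ for $j=i$.
- **(P3)** For each $\delta\in(0,1]$, the envelope $\min_y\{\delta\chi_i(y)+\frac L2\|x-y\|^2\}$ has exponent at most $\rho_i$ along $x=\bar x_T^{\alpha_i}$.

We will use that $0\le\zeta^n(\hat x_t)\le\zeta_t^n$ and $v(\hat x_t)\ge v(x_t)/2$ for $t>N$. Both follow from $(L/4)$-smoothness in Lemma 3.

*Case 1: $i$ is small.* Let $q=\rho_i/A_i\ge2$ and define
$$\chi_i=(\xi_i-\varepsilon v)_+^q.$$
Choose $\varepsilon>0$ so small that $(\xi_i-\varepsilon v)(d_j)<0$ for every small $j\ne i$. By Step 1, $\chi_i$ eventually vanishes at $\hat x_t$ and at every $\bar x_T^{\alpha_j}$ with $j\ne i$. At $\bar x_T^{\alpha_i}$, the value $a$ of $\xi_i-\varepsilon v$ is eventually positive and satisfies $a\asymp T^{-A_i}$. This proves (P1) and (P2).

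Any point $y$ either has $(\xi_i-\varepsilon v)(y)\ge a/2$ or lies at distance at least $ca$ from this average. The envelope is therefore at least $c'\min\{a^q,a^2\}\asymp T^{-\rho_i}$, which proves (P3).

*Case 2: $i$ is large.* Write $A=A_i$. Since $\rho_i<r$, we have $p<A<r<\infty$. The condition $\rho_i\in I_{\alpha_i}(r)$ gives a number $\kappa\in(1,1+1/A]$ with
$$\rho_i=A+\frac{r-A}\kappa.$$
Define
$$\tau_k=\sigma_ks_k^{A+1-\kappa A}\ge\sigma_k,\qquad\chi_i=\sup_k\sigma_k(\xi_i-\tau_k)_+.$$

For (P1), terms with $8s_k\ge t$ are at most $\sigma_k\|\zeta_t\|=O(t^{-r}\log^{-6}t)$. This is $O(F_0(x_t))$ by (9) and (14). Terms with $8s_k<t$ vanish, because
$$\|\zeta_t\|\le C\lambda^{4s_k}+\sigma_k/2\le\tau_k$$
when $s_1$ is large.

For (P2), if $j$ is small, then $\xi_i(\bar x_T^{\alpha_j})$ is eventually negative, so $\chi_i$ vanishes there. If $j$ is large, the terms with $4s_k>T$ are uniformly $O(T^{-p-1}T^{-p})=O(T^{-r})$. When $j\ne i$, the terms with $4s_k\le T$ vanish by (17) and (18).

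It remains to consider $j=i$ and $4s_k\le T$. Since $A>p$ and the $s_k$ grow at least geometrically, (17) and (18) give
$$\xi_i(\bar x_T^{\alpha_i})-\tau_k\le Cs_k^{A-p}T^{-A}-\tau_k/2.$$
The $k$-th term can thus be positive only if $T^A\le2Cs_k^{\kappa A}\log^3s_k$. As $s_k\le T$, this requires $s_k\ge T^{1/\kappa-o(1)}$, uniformly in $k$. The term is then at most
$$Cs_k^{A-r}T^{-A}\le T^{-\rho_i+o(1)}.$$
This proves (P2).

For (P3), take $T=\lfloor cs_k^\kappa\rfloor$, which exceeds $4s_k$ for large $k$. If $c>0$ is small enough, (17) and (18) give $\xi_i(\bar x_T^{\alpha_i})\ge(2+1/L)\tau_k$. The envelope of $\delta\chi_i$ is at least that of the affine function $\delta\sigma_k(\xi_i-\tau_k)$. At this average, the latter equals
$$\delta\sigma_k\big(\xi_i(\bar x_T^{\alpha_i})-\tau_k\big)-\frac{\delta^2\sigma_k^2}{2L}\ \ge\ \delta\sigma_k\tau_k=T^{-\rho_i+o(1)}.$$
This holds along an unbounded sequence of times, which proves (P3).

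**Step 5: assembling the objective.** Let $\chi=\delta\max_i\chi_i$, with $\chi=0$ if no $\chi_i$ was needed. By (P1) and $F_0(x_t)>0$, a sufficiently small $\delta\in(0,1]$ makes Lemma 4 applicable. The resulting function $F$ has the trajectory $(x_t)$ and last-iterate exponent $r$.

Since $0\le F\le\max\{P,\chi\}$, (16) and (P2) give $\rho(\alpha_i)\ge\rho_i$ for every $i$. The reverse inequality follows from (P3) when $\rho_i<\rho_i^+$, and from Theorem 2 when $\rho_i=\rho_i^+$. ∎
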